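# The Price of a Wrong Measurement Error Bound in Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery can be corrected for random measurement error when an upper bound $u$ on the error variances is available. We ask what can be guaranteed if this bound may be wrong. We consider $\lambda$-strong faithful linear Gaussian models with latent confounders, and methods that draw all identifiable conclusions about related variables whenever the bound holds. If the errors can have any size but are not fine-tuned, the minimax probability of a false conclusion from $n$ samples is of order $\min\{1,(u+n^{-1/2})/\lambda^2\}$. Protection against a wrong bound is therefore possible, and it raises the required sample size from $\lambda^{-2}$ to $\lambda^{-4}$. For a fixed model, this price is paid only for asserting causal relations, not for denying them.

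## 1 INTRODUCTION

Constraint-based causal discovery turns the results of conditional independence tests into causal conclusions (Spirtes et al., 2000). Measurement error disturbs these tests, because a noisy copy of a variable does not block the paths that the variable itself blocks. Blom et al. (2018) proposed to estimate an upper bound for the error variances and to combine it with strong faithfulness. Their correction is only as reliable as the bound. That bound is detected for particular variables and carried over to the rest by assuming equal variances, and in their simulations it was occasionally wrong. In this article we ask whether a method can make full use of such a bound when it is right, and still avoid false conclusions when it is wrong.

Suppose that a drug affects blood pressure only through a hormone, and that the hormone assay is much noisier than we believe. The drug and blood pressure then remain dependent given the measurement. We lose a conclusion, but we need not draw a false one. We will see that this is typical when all dependences created by measurement error are detected. The danger lies in errors of intermediate size, for which only some of them are detected. The test results can then fit a wrong graph perfectly.

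The damage done by measurement error has been studied by Scheines and Ramsey (2016) and Liu et al. (2022). Identifiability results use graphs with many leaves (K. Zhang et al., 2017), a known error mechanism (Saeed et al., 2020) or non-Gaussianity (Dai et al., 2022; Yang et al., 2022). Finite-sample guarantees under strong faithfulness (J. Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007) require that property of the *observed* distribution, where measurement error can destroy it. Kelly and Mayo-Wilson (2010) show that weak edges can make conclusions flip with the sample size. The work closest to our lower bound is that of Evans (2020), who obtains rates of $n^{-1/4}$ and slower from tangencies between models, including those created by discriminating paths. There the rate worsens with the length of the path. Here the true model can be held fixed, and the exponent does not grow with the graph.

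In this work we give matching upper and lower bounds for the probability of a false conclusion. Like Triantafillou et al. (2017), we use tests with two thresholds. We show that the lower threshold must be small compared with the *square* of the upper one, and that this suffices for errors of every size. To our knowledge, this is the first finite-sample guarantee for these models that is uniform over error magnitudes and retains the conclusions of the FCI algorithm on accurate data.

## 2 PRELIMINARIES

A *graph* is a DAG on $V=\{1,\dots,p\}$ and finitely many latent nodes. A *model* is a centered linear Gaussian structural equation model on a graph $\mathcal G$, and $\Sigma$ is the covariance matrix of $X=(X_v)_{v\in V}$. We observe $n$ independent copies of $\tilde X=X+M$. The coordinates of $M$ are centered Gaussians, independent of each other and of $X$. The *relative error variances* are $m_v=\operatorname{var}(M_v)/\operatorname{var}(X_v)$.

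A *test* $(i,j\mid S)$ consists of distinct $i,j\in V$ and $S\subseteq V\setminus\{i,j\}$. We write $i\perp j\mid S$ for d-separation. The partial covariances and correlations of $X$ are $\sigma_{ij|S}$ and $\rho_{ij|S}$. A tilde refers to $\tilde X$ and a hat to the sample.

We fix $\kappa\in(0,1)$ and $B\ge1$. Constants $c,C>0$ depend only on $p,\kappa,B$ and may change between occurrences.

**Assumption 1 (Strong faithfulness).** Every d-connected test has $|\rho_{ij|S}|\ge\lambda$, where $0<\lambda\le1$, and the correlation matrix of $X$ has all eigenvalues at least $\kappa$. We denote this class of models by $\mathcal M(\lambda)$.

**Assumption 2 (No fine-tuning).** The vector $m\in[0,\infty)^p$ is drawn once, before the data, from an *error law* with
$$P\big(x\le m_v\le y \mid (m_w)_{w\ne v}\big)\le B\log(y/x)\qquad\text{for all }v\text{ and }0<x\le y.$$

This assumption does not restrict magnitudes. Each $m_v$ may be zero, or known up to a constant factor at any scale. Remark 2 shows that some such assumption is necessary.

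**Causal claims.** A *positive claim* says that $i$ is an ancestor (a cause) of $j$, and a *negative claim* says that it is not. A claim is *identifiable* in $\mathcal G$ if it holds in every graph with the same d-separations on $V$. Two variables are *linked* if they are d-connected given some subset of $V$. We only ask for claims about linked pairs, since a sufficiently noisy variable looks unrelated to all others.

A *method* maps the sample to a set of claims. It may be randomized and may depend on $\lambda$, $\kappa$ and the presumed bound $u\ge0$. It is *complete* if, for every model in $\mathcal M(\lambda)$ and every fixed $m\in[0,u]^p$, it reports all identifiable claims about linked pairs with probability at least $3/4$. These claims include all edge marks of the partial ancestral graph (PAG) that FCI returns when given an oracle. The *risk* of a method is the supremum, over $\mathcal M(\lambda)$ and all error laws, of the probability that it reports a false claim. Throughout,
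$$\delta=u+n^{-1/2}.$$
If the bound can be trusted, thresholding $|\hat\rho|$ at $\lambda/2$ is reliable as soon as $\delta\ll\lambda$.

**Two standard facts.** Let $A(i,j)$ be the set of ancestors of $i$ or $j$ in $V\setminus\{i,j\}$.

**Lemma 1.** *If $i\perp j\mid S$ and $S\cap A(i,j)\subseteq S'\subseteq A(i,j)$, then $i\perp j\mid S'$.*

*Proof.* The moral graph of the ancestors of $\{i,j\}$ is a subgraph of the moral graph of the ancestors of $\{i,j\}\cup S$. Hence $S\cap A(i,j)$, and therefore $S'$, separates $i$ from $j$ in the former. ∎

The next identity is a version of a formula of Leamer and Chamberlain (1976). It says that conditioning on noisy variables averages over ways of omitting them. We write $m^T=\prod_{v\in T}m_v$, and $\Sigma_R$ for a principal submatrix.

**Lemma 2.** *If $X$ has unit variances, then*
$$\tilde\sigma_{ij|S}=\frac{\sum_{T\subseteq S}m^T\det(\Sigma_{S\setminus T})\,\sigma_{ij|S\setminus T}}{\sum_{T\subseteq S}m^T\det(\Sigma_{S\setminus T})}.\tag{1}$$

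*Proof.* The left side is the minor of $\Sigma+\operatorname{diag}(m)$ with rows $(i,S)$ and columns $(j,S)$, divided by its principal minor on $S$. Expand both in $m$. ∎

## 3 CAUSAL DISCOVERY UNDER A WRONG BOUND

In this section we show that arbitrarily small errors can force every complete method to report a cause that does not exist.

### 3.1 MOTIVATIONAL EXAMPLE

Consider two graphs without latent nodes, in which $1,2,3$ have no parents:

| Parents of | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| in $\mathcal G$ | 2 | 1, 3, 4 | 1, 2, 3 | 2, 3, 6 |
| in $\mathcal H$ | 2 | 1, 3, 4 | 1, 2, 3, 4, 5 | 1, 2, 3, 4, 6 |

Let $\mathcal G$ be the true graph, and give variables 1 and 2 error variances of order $\varepsilon$. This creates many partial correlations of order $\varepsilon$. The partial correlation of 5 and 7 given all other variables is only of order $\varepsilon^2$, because the path $5\leftarrow1\to6\leftarrow2\to7$ has to pass both noisy variables. If we detect the former and miss the latter, we see exactly the d-separations of $\mathcal H$. A further error of order $\varepsilon^2$ on variable 3 can cancel the missed dependence entirely.

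**Lemma 3.** *There are a model in $\mathcal M(c)$ with graph $\mathcal G$ and unit variances, a point $s^0\in(0,\infty)^3$, and a square $Q$ centered at $(s_1^0,s_2^0)$, with the following property. For all small $\varepsilon>0$ and all $(s_1,s_2)\in Q$, there is $s_3^*\in[0.9s_3^0,1.1s_3^0]$ such that*
$$\Sigma^*=\Sigma+\operatorname{diag}(\varepsilon s_1,\varepsilon s_2,\varepsilon^2s_3^*,0,0,0,0)$$
*is the covariance matrix of a model in $\mathcal M(c\varepsilon)$ with graph $\mathcal H$. The claim "4 causes 7" is identifiable in $\mathcal H$ and false in $\mathcal G$.*

*Proof.* See Supplement B. ∎

**Remark 1.** The failure does not need any cancellation. Leave variable 3 free of error, and run FCI with a threshold $\tau$ such that $\varepsilon^2+n^{-1/2}\ll\tau\ll\varepsilon$. With probability tending to one, all tests agree with $\mathcal H$ and FCI reports $4\to7$. No conflict among the test results reveals the mistake.

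**Remark 2.** If the error variances equal those in Lemma 3 and $\lambda\le c\varepsilon$, every complete method errs with probability at least $3/4$, whatever the sample size. Thus Assumption 2 cannot be dropped.

### 3.2 LOWER BOUND

**Theorem 1.** *Let $p\ge7$. There is one model in $\mathcal M(c)$ with the following property. For all $\lambda\le c$ there is an error law with $\max_vm_v\le C\lambda$ under which, for all $u$ and $n$, every complete method reports a false positive claim with probability at least $c\min\{1,\delta/\lambda^2\}$.*

*Proof.* We take $\varepsilon$ of order $\lambda$ in Lemma 3 and compute the probability that $m_3$ falls within about $\delta$ of the cancelling value. The full proof is in Supplement B. ∎

## 4 MEASUREMENT ERROR AS CONFOUNDING

A path through $k$ noisy variables can create a dependence of order $\varepsilon^k$, so one might expect larger graphs to give larger exponents. To show that they do not, we first describe which patterns of test results are harmless.

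For $N\subseteq V$, let $\mathcal G^N$ be obtained from $\mathcal G$ by adding, for each $v\in N$, a latent node $h_v$ that points to $v$ and to all children of $v$. The two graphs have the same ancestral relations on $V$. Hence every claim deduced from d-separations of $\mathcal G^N$ is true in $\mathcal G$. Mooij and Claassen (2020) use a similar change of graph to handle cycles.

**Lemma 4.** *The d-separations of $\mathcal G^N$ satisfy the following.*

1. *If $S\cap N=\emptyset$, then $i\perp j\mid S$ holds in $\mathcal G^N$ if and only if it holds in $\mathcal G$.*
2. *For $v\in N\setminus(S\cup\{i,j\})$, we have $i\not\perp j\mid S\cup\{v\}$ if and only if $i\not\perp j\mid S$, or both $i\not\perp v\mid S$ and $j\not\perp v\mid S$.*

*Proof.* Two nodes are d-connected given $S$ exactly when they are joined by an open walk, meaning one whose colliders are all in $S$ and whose non-colliders are all outside $S$ (Koster, 2002). Call a walk in $\mathcal G$ *$N$-open* if its colliders are in $S$ and its non-colliders are outside $S\setminus N$. We show that such a walk exists if and only if $\mathcal G^N$ has an open walk.

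Take an $N$-open walk. At each non-collider occurrence of some $v\in S\cap N$, replace each outgoing edge $v\to w$ by $v\leftarrow h_v\to w$. That occurrence becomes a collider and the marks at other occurrences do not change. The result is open in $\mathcal G^N$.

Conversely, take an open walk in $\mathcal G^N$, replace each $h_v$ by $v$, and contract the edges $h_v\to v$. Nodes outside $N$ keep their marks. A new occurrence of $v\in N$ comes from a maximal stretch of the old walk inside $\{v,h_v\}$. If it is a collider, both edges bordering the stretch point into it. The stretch then begins with a collider occurrence of $v$, so $v\in S$. The new walk is therefore $N$-open.

Statement 1 is now immediate. For statement 2, consider an $N$-open walk given $S\cup\{v\}$. If it has no collider at $v$, it is $N$-open given $S$. Otherwise, cut it at its first and last collider at $v$ to obtain the two required walks. Conversely, $N$-open walks given $S$ remain so given $S\cup\{v\}$, and two of them can be joined at $v$. ∎

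## 5 AN OPTIMAL METHOD

Put $\tau=2u/\kappa+4(p+1)/\sqrt n$, which is of order $\delta$, and suppose that $\tau<\lambda/2$. Each test receives a *verdict*:
$$\begin{cases}\text{independent}&\text{if }|\hat\rho_{ij|S}|\le\tau,\\ \text{dependent}&\text{if }|\hat\rho_{ij|S}|\ge\lambda/2,\\ \text{unknown}&\text{otherwise.}\end{cases}\tag{2}$$
Call $W\subseteq V$ *resolved* if no test involving only variables of $W$ is unknown, and every pair in $W$ is found dependent given some subset of $V$.

**Method 1.** Retain the verdicts of all tests inside resolved sets. Report the claims that hold in every graph that agrees with the retained verdicts. If there is no such graph, report nothing.

It suffices to search the finitely many maximal ancestral graphs on $V$ (Richardson and Spirtes, 2002). Note that one unknown verdict discards every test whose variables include its own.

**Theorem 2.** *Method 1 is complete. For every model in $\mathcal M(\lambda)$ and every error law, all retained verdicts agree with d-separation in $\mathcal G^N$, where $N=\{v:m_v\ge\kappa^2\lambda/8\}$, except with probability at most*
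$$\frac{11\,B\,p^3\,2^p}{\kappa^3}\cdot\frac{\tau}{\lambda^2}.$$
*In particular, this bounds the risk.*

*Proof.* The idea is to add noisy variables to the conditioning set one at a time. Each step is unlikely to shrink a dependence from order $\lambda$ to below $\tau$. Inside a resolved set, the new dependence must then again be of order at least $\lambda$, so the losses do not accumulate. The full proof is in Supplement C. ∎

**Corollary 1.** *For $p\ge7$, $\lambda\le c$, $u\ge0$ and $n\ge1$, the infimum of the risk over complete methods lies between $c\min\{1,\delta/\lambda^2\}$ and $C\min\{1,\delta/\lambda^2\}$. It tends to zero if and only if $u/\lambda^2\to0$ and $n\lambda^4\to\infty$.*

*Proof.* Combine Theorems 1 and 2. If $\tau\ge\lambda/2$, then $\delta/\lambda^2\ge c$, and the method that reports every claim attains the upper bound. ∎

**Remark 3.** If only conditioning sets of size at most a fixed $k$ are tested, the same proof replaces $p^32^p$ by $O(p^{k+2})$. The retained verdicts can then be computed in polynomial time and passed to any sound rule for ancestral claims that allows latent confounders. This includes the Local Causal Discovery algorithm used by Blom et al. (2018).

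## 6 ABSENCE OF CAUSAL RELATIONS

The false claim in Theorem 1 is positive. We now show that, for a fixed model, negative claims can be protected at the ordinary sample size. Call a method *negatively complete* if it meets the definition of completeness for negative claims.

Following Claassen and Heskes (2011) and Magliacane et al. (2016), we reason about ancestral orders instead of graphs. For a strict partial order $\prec$ on $V$, define $A_\prec(i,j)$ like $A(i,j)$, with $\prec$ as the ancestor relation.

**Method 2.** Reject $\prec$ if (2) finds some $(i,j\mid S)$ independent and some $(i,j\mid S')$ dependent, where either

- **(a)** $S\cap A_\prec(i,j)\subseteq S'\subseteq A_\prec(i,j)$, or
- **(b)** $i\prec j$ and no $s\in S$ satisfies $i\prec s\prec j$.

Report that $i$ does not cause $j$ if some order survives and no surviving order has $i\prec j$.

**Theorem 3.**

1. *Let $\tau<\lambda/2$. Method 2 is negatively complete. For every model in $\mathcal M(\mu)$ with $\eta:=\delta/(\lambda\mu)<1$ and every error law, it reports a false claim with probability at most $C\eta\log^p(e/\eta)$.*
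2. *Let $p\ge5$. There is one model in $\mathcal M(c)$ such that, for all $\lambda\le c$ and a suitable error law, every negatively complete method reports a false negative claim with probability at least $c\min\{1,\delta/\lambda\}$.*

*Proof.* See Supplement D. ∎

Here $\lambda$ is the sensitivity demanded of the method and $\mu$ is the actual strength of the model. For fixed $\mu$, the condition $\delta\ll\lambda$ suffices for negative claims, whereas Theorem 1 requires $\delta\ll\lambda^2$ for positive ones.

**Remark 4.** Blom et al. (2018) show that measurement error can reverse an edge when a single threshold is used. Our completeness proof for Method 2 uses only that the verdicts are the d-separations of some graph. Hence, for a fixed model and $\delta\ll\lambda$, it is unlikely that the verdicts (2) fit a graph perfectly and imply the reverse of a true causal relation. They can still imply a causal relation that does not exist.

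## 7 CONCLUSION

We showed that a bound on measurement error can be used for drawing conclusions without being relied on for their correctness. The best achievable probability of a false claim is of order $\min\{1,(u+n^{-1/2})/\lambda^2\}$, and the exponent two holds for every $p\ge7$. For a fixed model, claims that a causal relation is absent need only the exponent one.

Our results concern linear Gaussian models with independent errors. The constants grow quickly with $p$, the two bounds in Theorem 3 differ by logarithmic factors, and we have not evaluated the methods on data.

## SUPPLEMENT

### A Auxiliary results

**Normalization.** Both methods are scale invariant, so in analyzing them we may assume that $X$ has unit variances. Then $\Sigma\succeq\kappa I$ and $\tilde\Sigma=\Sigma+D$ with $D=\operatorname{diag}(m)$. Since $\tilde\Sigma\succeq\kappa(I+D)$, the correlation matrix of $\tilde X$ also has eigenvalues at least $\kappa$. Its conditional variances lie in $[\kappa,1]$, and its partial covariances are
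$$r_{ij|S}=a_ia_j\tilde\sigma_{ij|S},\qquad a_v=(1+m_v)^{-1/2}.$$
Consequently,
$$\kappa|\tilde\rho_{ij|S}|\le|r_{ij|S}|\le|\tilde\rho_{ij|S}|,\qquad |\sigma_{ij|S}|\ge\kappa|\rho_{ij|S}|,\qquad|\tilde\sigma_{ij|S}|\le1.\tag{3}$$
The last bound holds because $\tilde\sigma_{ij|S}=\operatorname{cov}(X_i,X_j\mid\tilde X_S)$.

**Lemma 5.** *If $\Psi,\Psi'$ are positive definite and $(1-\Delta)\Psi\preceq\Psi'\preceq(1+\Delta)\Psi$, then their partial correlations differ by at most $2\Delta$.*

*Proof.* We may assume $\Delta<1$. Schur complements are monotone, so the $2\times2$ conditional covariance matrices $K,K'$ satisfy the same inequalities. Rescale so that $K$ has unit diagonal. Each entry of $K'-K$ is then at most $\Delta$ in absolute value. The correlation $\rho'$ of $K'$ satisfies $|\rho'-K'_{12}|=|\rho'|\,|1-\sqrt{K'_{11}K'_{22}}|\le\Delta$. ∎

**Sampling error.** Write the sample covariance as $\tilde\Sigma^{1/2}\Xi\tilde\Sigma^{1/2}$, where $n\Xi$ is a standard Wishart matrix independent of $m$. Put $\Delta=\|\Xi-I\|$ and $t=\tau+2\Delta$. The Frobenius norm gives $E\Delta^2\le p(p+1)/n$, so $Et\le3\tau/2$. By Lemma 5, whenever $t\le\lambda/4$,
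$$\text{independent}\ \Rightarrow\ |\tilde\rho_{ij|S}|\le t,\qquad\text{dependent}\ \Rightarrow\ |\tilde\rho_{ij|S}|\ge\lambda/4.\tag{4}$$

**Lemma 6.** *For a model in $\mathcal M(\lambda)$ and $m\in[0,u]^p$, all verdicts agree with d-separation in $\mathcal G$ with probability at least $3/4$.*

*Proof.* We have $\Sigma\preceq\tilde\Sigma\preceq(1+u/\kappa)\Sigma$, so Lemma 5 gives $|\hat\rho-\rho|\le2u/\kappa+2\Delta$ for all tests. By Markov's inequality, this is at most $\tau<\lambda/2$ with probability at least $3/4$. ∎

**Lemma 7.** *In any graph, $V$ splits into classes such that two variables are linked exactly when they are in the same class. For $i,j$ in a class $U$, we have $i\perp j\mid S$ if and only if $i\perp j\mid S\cap U$.*

*Proof.* Take a faithful model and join $i,j$ when $\Sigma_{ij}\ne0$. The matrix $\Sigma$ is block diagonal over the connected components. So only pairs within a component can be linked, and conditioning on other components has no effect. On a shortest path between two members of a component, $\Sigma$ is tridiagonal with nonzero entries next to the diagonal. Its corner cofactor is nonzero, so the endpoints are dependent given the interior. ∎

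### B Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Faithful parameters are dense. We can therefore choose a faithful model on $\mathcal G$ with positive edge weights that are small enough for the eigenvalue condition. Rescale it to unit variances. Let $m=(\varepsilon s_1,\varepsilon s_2,\varepsilon^2s_3,0,0,0,0)$ with $s$ in a bounded set. We distinguish three kinds of tests.

*(i) Tests inside $\{1,\dots,5\}$.* This set is ancestral in both $\mathcal G$ and $\mathcal H$, and both induce the same tree on it. In that tree, $1,2,3$ have no parents and have degree one. Omitting them from a conditioning set does not affect d-separation. By (1), d-separated tests have $\tilde\rho=0$. The others have $|\tilde\rho|\ge c$ for small $\varepsilon$.

*(ii) The test $(5,7\mid1,2,3,4,6)$.* Let $\Lambda=\Sigma^{-1}$. The off-diagonal entries in row 5 are negative in columns $1,3,4$ and zero elsewhere. Those in row 7 are negative in columns $2,3,6$ and zero elsewhere. Also $\Lambda_{12}>0$. Expanding $(\Sigma+D)^{-1}=\Lambda-\Lambda D\Lambda+\Lambda D\Lambda D\Lambda+O(\varepsilon^3)$ gives
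$$(\tilde\Sigma^{-1})_{57}=\varepsilon^2(\gamma s_1s_2-\gamma's_3)+O(\varepsilon^3),\tag{5}$$
where $\gamma=\Lambda_{51}\Lambda_{12}\Lambda_{27}>0$ and $\gamma'=\Lambda_{53}\Lambda_{37}>0$.

*(iii) All other tests.* Each is d-connected in $\mathcal G$ after removing at most one of $1,2$ from $S$. This is clear for adjacent pairs. The table gives a path for each of the eleven other pairs. In its first three rows, $S$ contains 6 or its child 7, so the collider at 6 is open.

| Pair $\{i,j\}$ | Path |
|---|---|
| $\{1,2\},\{1,3\},\{2,3\}$ | $i\to6\leftarrow j$ |
| $\{1,4\},\{3,4\}$ | $i\to6\leftarrow2\to4$ |
| $\{2,5\}$ | $2\to6\leftarrow1\to5$ |
| $\{4,6\},\{4,7\}$ | $4\leftarrow2\to j$ |
| $\{5,6\}$ | $5\leftarrow1\to6$ |
| $\{1,7\}$ | $1\to6\to7$ if $6\notin S$, otherwise $1\to6\leftarrow2\to7$ |
| $\{5,7\}$ with $3\notin S$ | $5\leftarrow3\to7$ |
| $\{5,7\}$ with $4\notin S$ | $5\leftarrow4\leftarrow2\to7$ |
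| $\{5,7\}$ with $6\notin S$ | $5\leftarrow1\to6\to7$ |
| $\{5,7\}$ with $6\in S$ and $\{1,2\}\not\subseteq S$ | $5\leftarrow1\to6\leftarrow2\to7$ |

By (1) and faithfulness, each such $\tilde\sigma_{ij|S}$ either has a nonzero limit as $\varepsilon\to0$, or equals $\varepsilon L(s_1,s_2)+O(\varepsilon^2)$ for a nonzero linear form $L$.

Choose a positive point $(s_1^0,s_2^0)$ at which none of these finitely many forms vanishes. Put $s_3^0=\gamma s_1^0s_2^0/\gamma'$ and take $Q$ small. For $(s_1,s_2)\in Q$ and small $\varepsilon$, the expression (5) changes sign on $[0.9s_3^0,1.1s_3^0]$. Let $s_3^*$ be a zero.

By (i) and (ii), under $\Sigma^*$ each variable is independent of its predecessors given its parents in $\mathcal H$. So $\Sigma^*$ comes from a model on $\mathcal H$. By (i) and (iii), every test that is d-connected in $\mathcal H$ has partial correlation at least $c\varepsilon$ in absolute value. The eigenvalue condition was checked in Section A.

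It remains to prove identifiability. Take any graph with the d-separations of $\mathcal H$. In it we have
$$2\not\perp5,\qquad 2\perp5\mid4,\qquad 2\not\perp5\mid\{4,6\}.$$
Lemma 1 gives $4\in A(2,5)$ and then $6\notin A(2,5)$. Thus 6 is an ancestor of neither 4 nor 5. The pair $5,7$ has only one separating set, so Lemma 1 also gives $6\in A(5,7)$. Hence 6 is an ancestor of 7.

Suppose that 4 is not an ancestor of 7, and hence not of 6. The maximal ancestral graph has the same separations, joins all inseparable pairs, and has an arrowhead at each endpoint that is not an ancestor of the other (Richardson and Spirtes, 2002). It therefore contains the path $5,6,4,7$ with colliders at 6 and 4. This path is open given $\{1,2,3,4,6\}$, a contradiction. So 4 causes 7 in every such graph, while its only proper descendant in $\mathcal G$ is 5. ∎

**Lemma 8.** *Let $\Sigma^*\succeq\kappa I$ be the covariance matrix of a model in $\mathcal M(\lambda)$, with $\Sigma^*_{33}\ge1$. Consider an identifiable claim about a linked pair in this model. If the data have covariance $\Sigma^*+xe_3e_3^\top$ with $0\le x\le\kappa\delta/2$, a complete method reports the claim with probability at least $1/2$. For a negative claim, negative completeness suffices.*

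*Proof.* Put $x'=\min\{x,u\}$ and $\Sigma'=\Sigma^*+x'e_3e_3^\top$. Under $\Sigma'$ the error bound holds, so the claim is reported with probability at least $3/4$. Let $h=(x-x')(\Sigma'^{-1})_{33}$, so that $0\le h\le1/(2\sqrt n)$. The Kullback–Leibler divergence of the actual sample from a sample with covariance $\Sigma'$ is
$$\tfrac n2\big(h-\log(1+h)\big)\le nh^2/4\le1/16.$$
By Pinsker's inequality, their total variation distance is below $1/4$. ∎

**Proof of Theorem 1.** Use the model of Lemma 3, with isolated variables added if $p>7$. Take $\varepsilon=C\lambda$, so that $\Sigma^*$ comes from a model in $\mathcal M(\lambda)$. Let $m=(\varepsilon s_1,\varepsilon s_2,\varepsilon^2s_3,0,\dots,0)$, where the variables $\log(s_v/s_v^0)$ are independent and uniform on $[-\frac12,\frac12]$. This law satisfies Assumption 2.

We have $(s_1,s_2)\in Q$ with probability at least $c$. Given such a pair, the event $0\le\varepsilon^2(s_3-s_3^*)\le\kappa\delta/2$ has probability at least $c\min\{1,\delta/\lambda^2\}$. On this event, Lemma 8 applies to the false claim "4 causes 7". ∎

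### C Proof of Theorem 2

**Completeness.** On the event of Lemma 6, every class of Lemma 7 is resolved, and $\mathcal G$ agrees with the retained verdicts. Let $\mathcal G'$ be any graph that agrees with them. For each class $U$, take a copy of $\mathcal G'$ in which all nodes outside $U$ are latent. By Lemma 7, the disjoint union of these copies has the same d-separations on $V$ as $\mathcal G$. Every identifiable claim about a linked pair holds in this union, and hence in $\mathcal G'$.

**Risk.** Condition on $\Delta$, which is independent of $m$. Assume for now that
$$t\le\kappa^2\lambda^2/40.\tag{6}$$
Put $\theta=\kappa^2\lambda/8$ and $\zeta=4t/(\kappa\lambda)\le1/2$. We write $Sv$ for $S\cup\{v\}$.

*Step 1: cancellations are unlikely.* Say that $(i,j,S,v)$ *cancels* if
$$m_v\ge\theta,\qquad\tilde\sigma_{ij|S}\ne0,\qquad|\tilde\sigma_{ij|Sv}|\le\zeta|\tilde\sigma_{ij|S}|.$$
The recursion for partial covariances gives
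$$\frac{\tilde\sigma_{ij|Sv}}{\tilde\sigma_{ij|S}}=1-\frac{g}{q+m_v},\qquad g=\frac{\tilde\sigma_{iv|S}\,\tilde\sigma_{jv|S}}{\tilde\sigma_{ij|S}},\qquad q=\operatorname{var}(X_v\mid\tilde X_S)\le1.$$
Neither $g$ nor $q$ depends on $m_v$. Given the other coordinates of $m$, the cancelling values of $m_v$, if any, form an interval $[x,y]$ with $x\ge\theta$ and $(q+y)/(q+x)\le(1+\zeta)/(1-\zeta)$. Since $1/z\le(1+1/\theta)/(q+z)$ for $z\ge\theta$,
$$\log\frac yx\le\Big(1+\frac1\theta\Big)\log\frac{1+\zeta}{1-\zeta}\le\frac{9}{\kappa^2\lambda}\cdot3\zeta=\frac{108\,t}{\kappa^3\lambda^2}.$$
There are at most $p^32^{p-4}$ quadruples, up to swapping $i$ and $j$. By Assumption 2, the probability that any of them cancels is at most
$$108\,B\,p^32^{p-4}\,t/(\kappa^3\lambda^2).\tag{7}$$

Suppose that none cancels, and fix a resolved set $W$. We prove by induction on $|S\cap N|$ that the verdicts inside $W$ agree with $\mathcal G^N$. Each of them is either independent or dependent, so it suffices to exclude the wrong one using (4).

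*Step 2: $S\cap N=\emptyset$.* Here $\Sigma_S\preceq\tilde\Sigma_S\preceq(1+\theta/\kappa)\Sigma_S$, and so $0\preceq\Sigma_S^{-1}-\tilde\Sigma_S^{-1}\preceq(\theta/\kappa)\Sigma_S^{-1}$. By Cauchy–Schwarz,
$$|\tilde\sigma_{ij|S}-\sigma_{ij|S}|=\big|\Sigma_{iS}(\Sigma_S^{-1}-\tilde\Sigma_S^{-1})\Sigma_{Sj}\big|\le\theta/\kappa=\kappa\lambda/8.$$
If $i\perp j\mid S$ in $\mathcal G$, then (3) gives $|\tilde\rho_{ij|S}|\le\lambda/8$, so the verdict is not dependent.

Otherwise $|\tilde\sigma_{ij|S}|\ge\kappa\lambda/2$. Since $W$ is resolved, some test of the pair $i,j$ is dependent, and (3) and (4) give $a_ia_j\ge\kappa\lambda/4$. Hence $|\tilde\rho_{ij|S}|\ge\kappa^2\lambda^2/8>t$, so the verdict is not independent. By Lemma 4(1), the verdict agrees with $\mathcal G^N$.

*Step 3: adding $v\in N$ to the conditioning set.* We use
$$r_{ij|Sv}=r_{ij|S}-\frac{r_{iv|S}\,r_{jv|S}}{r_{vv|S}},\qquad r_{vv|S}\in[\kappa,1].$$
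The three tests on the right lie inside $W$, and the induction hypothesis applies to them. There are three cases.

- If $(i,j\mid S)$ is dependent, the absence of cancellation gives $|r_{ij|Sv}|>\zeta\kappa\lambda/4=t$. So $(i,j\mid Sv)$ is dependent.
- If $(i,j\mid S)$ is independent and both $(i,v\mid S)$ and $(j,v\mid S)$ are dependent, then $|r_{ij|Sv}|\ge\kappa^2\lambda^2/16-t>t$. So $(i,j\mid Sv)$ is dependent.
- Otherwise $|r_{ij|Sv}|\le t+t/\kappa$, which gives $|\tilde\rho_{ij|Sv}|\le2t/\kappa^2<\lambda/4$. So $(i,j\mid Sv)$ is independent.

This is the recursion in Lemma 4(2), which completes the induction.

Thus (7) bounds the conditional failure probability under (6). If (6) fails, (7) exceeds one and is a bound as well. Taking expectations and using $Et\le3\tau/2$ proves the theorem. ∎

### D Proof of Theorem 3

**Negative completeness.** We use two published results.

- Every arrowhead of the PAG follows, by transitivity and acyclicity of the ancestor relation, from the following statements about minimal separating sets $S$ of pairs $i,j$. Each member of $S$ is an ancestor of $i$ or $j$. Each $z$ with $i\not\perp j\mid S\cup\{z\}$ is an ancestor of no member of $S\cup\{i,j\}$. (Claassen and Heskes, 2011, Lemma 7 and Section 4.1.)
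- The claim that $i$ does not cause $j$ is identifiable if and only if the PAG has no possibly directed path from $i$ to $j$, that is, no path without an arrowhead pointing back towards $i$. (J. Zhang, 2006, p. 137; see Mooij and Claassen, 2020, Section 3.5.)

Suppose that the verdicts are the d-separations of a graph, as on the event of Lemma 6. Its ancestor relation survives rule (a) by Lemma 1. It survives rule (b) because a separating set must block all directed paths.

Let $\prec$ be any surviving order and $S$ a minimal separating set of $i,j$. Rule (a) with $S'=S\cap A_\prec(i,j)$ gives $S\subseteq A_\prec(i,j)$. If $i\not\perp j\mid S\cup\{z\}$, rule (a) then gives $z\notin A_\prec(i,j)$, so $z$ precedes no member of $S\cup\{i,j\}$. By the first result, $\prec$ respects every arrowhead.

Now let $i\prec j$ lie in one class $U$ of Lemma 7, and take a maximal $\prec$-chain from $i$ to $j$ inside $U$. If two consecutive members were separable, they would have a separating set inside $U$, and rule (b) would reject $\prec$. So the chain is a path in the PAG, and it is possibly directed. By the second result, "$i$ does not cause $j$" is not identifiable. Hence every identifiable negative claim about a linked pair is reported.

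**Upper bound.** We first bound the cancellation in (1).

**Lemma 9.** *Let $f=\sum_{T\subseteq V}c_Tm^T$, $F=\sum_T|c_T|m^T$ and $0<\nu<1$. Under Assumption 2, with the convention $0/0=0$,*
$$E\big[(F/|f|)^\nu\big]\le(2K)^p,\qquad K=2+\frac{3B}{1-\nu}.$$

*Proof.* For constants $\alpha,\beta$, put $Y=\max\{|\alpha|,|\beta m_v|\}/|\alpha+\beta m_v|$. For $y\ge2$, the event $Y>y$ confines $\log m_v$ to an interval of length at most $-2\log(1-1/y)\le3/y$. Given the other coordinates, we therefore have $P(Y>y)\le3B/y$ and $EY^\nu\le K$.

We show by induction that $E[(|c_Tm^T|/|f|)^\nu]\le K^k$ when $f$ involves at most $k$ coordinates. The case $k=0$ is trivial. Otherwise write $f=\alpha+\beta m_v$, where $\alpha,\beta$ involve at most $k-1$ other coordinates. The ratio is at most $Y|c_Tm^T|/|\alpha|$ if $v\notin T$, and at most $Y|c_Tm^{T\setminus\{v\}}|/|\beta|$ if $v\in T$. The second factors are almost surely finite by the induction hypothesis. Integrate over $m_v$ and apply that hypothesis. Finally, sum over $T$, using subadditivity of $x\mapsto x^\nu$. ∎

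Given $m$, let $R$ contain each $v$ independently with probability $m_v/(1+m_v)$. For a fixed pair $i,j$, define
$$\ell(S)=P_R\big(i\not\perp j\mid S\setminus R\big)=\sum_{T\subseteq S:\ i\not\perp j|S\setminus T}\ \frac{m^T}{\prod_{v\in S}(1+m_v)}.$$
Let $f_S$ be the numerator of (1), and let $F_S$ be the sum of the absolute values of its terms. All determinants in (1) lie in $[\kappa^{p-2},1]$. For a model in $\mathcal M(\mu)$, all nonzero $|\sigma_{ij|S\setminus T}|$ lie in $[\kappa\mu,1]$. Hence
$$\kappa^p\mu\,\frac{|f_S|}{F_S}\,\ell(S)\le|\tilde\sigma_{ij|S}|\le\kappa^{-p}\ell(S).\tag{8}$$

A false claim requires that the true ancestor relation is rejected, say because of $S$ and $S'$. In case (a), Lemma 1 applied to $S\setminus R$ and $S'\setminus R$ gives $\ell(S')\le\ell(S)$. In case (b), a directed path from $i$ to $j$ avoids $S$, so $\ell(S)=1\ge\ell(S')$. If $t\le\lambda/4$, then (3), (4) and (8) imply $F_S>0$ and
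$$\frac{F_S}{|f_S|}\ge\frac{\kappa^{2p+1}\mu\lambda}{4t}.$$
By Lemma 9, Markov's inequality and a union bound over tests, this has conditional probability at most $CK^p(t/(\lambda\mu))^\nu$ given $\Delta$. That bound is trivial if $t>\lambda/4$. By Jensen's inequality, its expectation is at most $CK^p\eta^\nu$. Choosing $\nu=1-1/\log(e/\eta)$ gives $\eta^\nu\le e\eta$ and $K\le C\log(e/\eta)$, as required.

**Lower bound.** Take the graph with all edges $i\to j$ for $1\le i<j\le4$, together with $3\to5$ and $4\to5$. Add isolated variables if $p>5$. On the first five variables, its only d-separations are
$$(2,5\mid3,4),\quad(2,5\mid1,3,4),\quad(1,5\mid3,4),\quad(1,5\mid2,3,4).$$
Let $X_3,X_4,E_1,E_2,E_5$ be independent standard Gaussians and let $b>0$ be small. The distribution given by
$$X_2=b(X_3-X_4)+E_2,\qquad X_1=b(X_3+E_2)+E_1,\qquad X_5=b(X_3+X_4)+E_5$$
is Markov to this graph, since the graph is complete on $\{1,2,3,4\}$.

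Give variables 3 and 4 error variances $\varepsilon s_3$ and $\varepsilon s_4$. For each of the four tests, expanding $\tilde\Sigma_S^{-1}$ gives
$$\tilde\sigma_{i5|S}=\varepsilon b(\gamma_3s_3+\gamma_4s_4)+O(\varepsilon^2),$$
where $\gamma_v$ is the coefficient of $X_v$ in the regression of $X_i$ on $X_S$. In the order listed above, $(\gamma_3,\gamma_4)$ equals
$$(b,-b),\qquad\Big(b-\frac{b^2}{1+b^2},\,-b\Big),\qquad(b,0),\qquad(b-b^2,\,b^2).$$
Only the first linear form vanishes at $(1,1)$. Perturb the model slightly to make it faithful, and rescale it to unit variances. The first form still has coefficients of opposite signs, and it vanishes at a positive point $(s_3^0,s_4^0)$ where the other three do not.

For $s_4$ near $s_4^0$ and small $\varepsilon$, there is thus $s_3^*$ near $s_3^0$ at which $\tilde\rho_{25|34}=0$, while all other partial correlations among the five variables have absolute value at least $c\varepsilon$. With $\varepsilon=C\lambda$, the resulting matrix $\Sigma^*$ comes from a model in $\mathcal M(\lambda)$. Its graph has the order $3,4,2,5,1$ and all forward edges except $2\to5$. By Lemma 1, every graph with these d-separations has $A(2,5)\cap\{1,3,4\}=\{3,4\}$. So "1 does not cause 2" is identifiable there, although it is false in the true graph.

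Let $\log(s_3/s_3^0)$ and $\log(s_4/s_4^0)$ be independent and uniform on $[-\frac12,\frac12]$. With probability at least $c\min\{1,\delta/\lambda\}$, the value $s_4$ is near $s_4^0$ and $0\le\varepsilon(s_3-s_3^*)\le\kappa\delta/2$. Lemma 8 completes the proof. ∎
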